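# Minimax Rates, up to Logarithms, for the Density of Monotone Regression Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convolution estimators use a regression model to estimate the density of the responses, and for smooth models they converge at the rate $n^{-1/2}$. We determine how much any estimator can gain from the model when less smoothness is available. The covariate has a twice differentiable density bounded away from zero on $[0,1]$. The regression function has a derivative bounded away from zero and Hölder smoothness $\beta\in[1,3/2]$. The error is independent of the covariate, with a bounded first moment and a density of Hölder smoothness $\alpha>0$. For every such $(\alpha,\beta)$ we find the pointwise minimax rate up to logarithmic factors. It has five regimes. For $\beta=1$ it is $n^{-\alpha/(2\alpha+1)}$ if $\alpha\le1$, $n^{-\alpha/3}$ if $1\le\alpha\le3/2$, and $n^{-1/2}$ if $\alpha\ge3/2$. In the first of these ranges no estimator improves by a power of $n$ on a kernel estimator that ignores the covariates.

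KEY WORDS: Convolution estimator, Estimated score, Lower bound, Minimax rate, Nonparametric density estimation.

## 1. Introduction

A density of smoothness $s$ can be estimated at a point by a kernel estimator with root mean squared error of order $n^{-s/(2s+1)}$. Faster rates require additional structure. Suppose that we observe $n$ independent copies of $(X,Y)$, where

$$Y=g(X)+e, \tag{1}$$

$g$ is unknown, and $e$ is independent of $X$. Denote the densities by $f_X$, $f_e$ and $f_Y$. Then

$$f_Y(y)=\int f_e\big(y-g(x)\big)f_X(x)\,dx. \tag{2}$$

Støve & Tjøstheim (2007) turn (2) into a convolution estimator and obtain a variance of order $n^{-1}$. Their conditions ask that $g$ be differentiable and invertible, and their proofs also use derivatives of $f_e$. Their simulations show large gains for regular error densities and losses for several irregular ones. This leaves open how regular the errors must be, and how much a better estimator could gain when they are not regular enough.

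Parametric rates for densities of functions of several independent variables go back to Frees (1994); see also Saavedra & Cao (2000) and Schick & Wefelmeyer (2004). For model (1), Escanciano & Jacho-Chávez (2012) prove uniform root-$n$ consistency on compact sets. The closest work is Schick & Wefelmeyer (2013). They prove a functional central limit theorem and construct an efficient estimator when $f_e$ and $g$ have two derivatives and $g'>0$. Their influence function contains $f_e'$, and their efficient estimator uses an estimate of the score $-f_e'/f_e$. These results concern the range in which the rate is parametric.

We prove a lower bound for all estimators and attain it up to logarithmic factors. Below the parametric range there are four different exponents. One is formally the exponent of Bickel & Ritov (1988) for a quadratic functional involving half a derivative. The other three come from two features of model (1). Oscillations of $f_e$ carry information about $g$. On the other hand, an undetectable change in $g$ can scramble the phases of these oscillations and hide them.

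Several of our tools are borrowed. Priors with random signs are used by Bickel & Ritov (1988) and Birgé & Massart (1995), and pairs of such priors by Robins et al. (2009). Our second moment calculation resembles those for spiked matrices, as in Perry et al. (2018). Estimating the score is the idea of Stone (1975) and Bickel (1982). The second order bias correction follows Kerkyacharian & Picard (1996) and Robins et al. (2008).

Section 2 describes the estimator and section 3 states the bounds. Section 4 compares the rates, and section 5 concludes. The appendix contains the proofs.

## 2. The estimator

Let $K$ be a kernel whose Fourier transform is smooth, even, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and equal to 0 outside $[-2,2]$. Put $K_t(z)=tK(tz)$ and $\kappa_t=K_t-K_{t/2}$. Then

$$f_Y(y)=\mathrm E K(y-Y)+\sum_{t=2,4,8,\dots}\theta_t(y),\qquad \theta_t=\kappa_t*f_Y. \tag{3}$$

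We estimate the first term by a sample mean and drop the levels $t$ above a cutoff. Each remaining level is treated as follows, with a separate part of the sample for each estimated ingredient. The tuning is specified in the appendix.

**Step 1:** Choose a score $S$. It is either a multiple of $\arctan$ or a multiple of an estimate of $\kappa_t*f_e$. In the second case, put $\hat\theta_t=0$ and stop if too little oscillation is found in $f_e$.

**Step 2:** Find a pilot function $\gamma$ for which the local means of $S(Y-\gamma(X))$ are nearly constant in $X$. Put $Z=Y-\gamma(X)$.

**Step 3:** Let $c_k$ be the sample mean of $t^{-k}S^{(k)}(Z)$ for $k=0,1,2$, and put $V=(S(Z)-c_0)/c_1$. Compute two independent smoothers $\hat h_1,\hat h_2$ of $V$ on $X$, and put
$$W=V\{\hat h_1(X)+\hat h_2(X)\}-\hat h_1(X)\hat h_2(X).$$

**Step 4:** Let $\hat u_k(z)$ be the sample mean of $t^{-k}\kappa_t^{(k)}(z-Z)$. The estimate $\hat\theta_t$ is the sample mean of

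$$\hat u_0\big(y-\gamma(X)\big)-\hat u_1\big(y-\gamma(X)\big)\Big(V-\frac{c_2}{2c_1}W\Big)+\frac12\hat u_2\big(y-\gamma(X)\big)W. \tag{4}$$

The first term of (4) gives a convolution estimator. The other two remove the linear and quadratic effects of $g-\gamma$.

## 3. Asymptotic properties

For a function on $[0,1]$ write $[R]_b=\sup_{x\ne x'}|R(x)-R(x')|/|x-x'|^b$ and $\|R\|_{C^\beta}=\|R\|_\infty+\|R'\|_\infty+[R']_{\beta-1}$. Fix $\alpha>0$, $1\le\beta\le3/2$, $M>0$ and a point $y$. We assume the following.

> **A1**: $X$ takes values in $[0,1]$. There $f_X\ge1/M$, and $f_X$ and its first two derivatives are bounded by $M$.
>
> **A2**: $g$ is continuously differentiable, $g'\ge1/M$ and $\|g\|_{C^\beta}\le M$.
>
> **A3**: $\mathrm Ee=0$, $\mathrm E|e|\le M$, and $f_e$ lies in the Hölder ball of order $\alpha$ and radius $M$ on the line. In particular, $f_e\le M$.

All three functions are unknown. The minimax risk is
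$$R_n=\inf_{\hat f}\ \sup_{\text{A1–A3}}\ \big\{\mathrm E(\hat f-f_Y(y))^2\big\}^{1/2}.$$
Put $s=\alpha+\beta-1$ and
$$D_1=\alpha+\beta+\frac12,\quad D_2=2+\frac1\beta,\quad D_3=2\alpha+\frac{2\beta}3,\quad D_4=2\alpha+\frac12+\frac1{2\beta}.$$
With $\vee$ and $\wedge$ denoting maximum and minimum, define

$$D=(D_1\vee D_2)\wedge(D_3\vee D_4)=(D_1\wedge D_3)\vee(D_2\wedge D_4),\qquad r=\frac12\wedge\frac sD. \tag{5}$$

To see that the two expressions for $D$ agree, expand the first as the maximum of four minima. The identity $2D_1+2D_4=D_2+3D_3$ gives $D_1\wedge D_4\le D_2\vee D_3$ and $D_2\wedge D_3\le D_1\vee D_4$. Hence the minima $D_1\wedge D_4$ and $D_2\wedge D_3$ can be omitted.

**Theorem 1.** *If $M\ge M_0(\alpha,y)$, there is a constant $C$ such that, for all large $n$,*
$$R_n\ge n^{-r}(\log n)^{-C}.$$
*The bound remains true if $X$ is known to be uniform and the class is restricted to its members with infinitely differentiable $g$ and $f_e$ and exponential error tails.*

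**Theorem 2.** *There are a constant $C$ and an estimator, depending on $\alpha,\beta,M$, such that for all large $n$, uniformly under A1–A3,*
$$\big\{\mathrm E(\hat f-f_Y(y))^2\big\}^{1/2}\le n^{-r}(\log n)^{C}.$$

The first expression in (5) corresponds to the two scores in step 1. The second corresponds to two lower bound constructions, without and with scrambled phases.

Table 1 lists the regimes. The four numbers $D_i$ coincide at a single point, at which $\beta$ equals $\beta_0=(3+\sqrt{57})/8\approx1.319$.

| Region | Exponent $r$ |
|---|---|
| $\beta\le\beta_0,\ \alpha\le\frac34+\frac1{4\beta}$ | $s/D_4$ |
| $\beta\le\beta_0,\ \frac34+\frac1{4\beta}\le\alpha\le\frac32+\frac1\beta-\beta$ | $s/D_2$ |
| $\beta\ge\beta_0,\ \alpha\le\frac12+\frac\beta3$ | $s/D_3$ |
| remaining points with $\alpha+\beta\le\frac52$ | $s/D_1$ |
| $\alpha+\beta\ge\frac52$ | $1/2$ |

Table 1: The minimax exponent. It equals $1/2$ exactly when $\alpha+\beta\ge5/2$ or $\beta=3/2$.

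## 4. Evaluating the gain from the model

There are two natural benchmarks. By (11) below, the kernel $K_t$ has bias $O(t^{-s})$. The kernel estimator based on the responses alone therefore attains the exponent $s/(2s+1)$. If $g$ is known, the convolution statistic $n^{-2}\sum_{i,j}K_t(y-g(X_i)-e_j)$ has the same bias and variance $O(n^{-1}+tn^{-2})$. It attains the exponent $\frac12\wedge\frac{s}{s+1/2}$. From (5),
$$s+\tfrac12<D\le2s+1,$$
with equality on the right exactly when $\beta=1$ and $\alpha\le1$.

The left inequality shows that not knowing $g$ costs a power of $n$ whenever $r<1/2$. The right inequality shows that the model improves on the kernel exponent whenever $\beta>1$, however small $\alpha$ is.

The case $\beta=1$ is a uniform version of the condition of Støve & Tjøstheim (2007) that $g$ be differentiable and invertible. Here
$$r=\begin{cases}\alpha/(2\alpha+1),&0<\alpha\le1,\\ \alpha/3,&1\le\alpha\le3/2,\\ 1/2,&\alpha\ge3/2.\end{cases}$$
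For Lipschitz error densities, the rate is $n^{-1/2}$ when $g$ is known. When $g$ is unknown it is $n^{-1/3}$ up to logarithms, and this is attained without looking at the covariates. These are statements about uniform risk. They do not conflict with limit theorems at a fixed smooth model.

## 5. Conclusions

Under A1–A3 the exponent (5) is the best possible and is attained. It gives a precise meaning to the requirement that the errors be regular, and shows how this requirement trades off against smoothness of $g$.

We have not determined the logarithmic factors, including in the region $r=1/2$. The estimator uses the smoothness parameters and searches over large finite sets of functions. Its purpose is to show that the lower bound is sharp, and we make no claim about its finite sample behaviour.

## Appendix A: Proofs

We write $L=\log n$ and take $n$ large. The constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\beta,M,y$. The Fourier transform is $\mathcal F$. Symbols introduced in the proof of theorem 1 are local to it.

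**Proof of theorem 1.** Let $X$ be uniform and let $f_0$ be the logistic density, so that $|f_0'|+|f_0''|\lesssim f_0$. The submodel $f_e=f_0$, $g(x)=y+x+\vartheta$ has bounded Fisher information, and $f_Y(y)$ has a nonzero derivative at $\vartheta=0$. Hence $R_n\gtrsim n^{-1/2}$.

We may therefore assume $D>2s$. Then $s<3/2$, $\beta<3/2$ and $D\le3$. We distinguish three cases.

- Case I: $D=D_1\wedge D_3$ and $\alpha\le\beta$.
- Case II: $D=D_1\wedge D_3$ and $\alpha>\beta$.
- Case III: the remaining case, in which $D=D_2\wedge D_4$.

*The priors.* Let $H=L^3$ and $t=\lceil n^{1/D}L^{k_0}\rceil$, with a constant $k_0$ chosen at the end. Let $\pi_0$ be the density of $\sum_jU_j/(8j^2)$, where the $U_j$ are independent and uniform on $[-1,1]$. It is smooth and supported in $[-1/4,1/4]$. The product formula for its transform gives

$$|\mathcal F\pi_0(u+iv)|\lesssim e^{-c\sqrt{|u|}},\qquad |v|\le1. \tag{6}$$

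Put $\psi(u)=H^{-2}(\pi_0(u)\cos Hu)''$ and $\chi=\psi'/H$. Then $\int\psi=\int u\psi(u)\,du=0$, $\|\psi^{(k)}\|_\infty\lesssim H^k$ for each fixed $k$, and $\int\chi^2\asymp1$. Moreover,

$$\int(1+\zeta^2/H^2)|\mathcal F\psi(\zeta)|^2d\zeta\lesssim1,\qquad\int_{|\zeta|<H/2}|\mathcal F\psi(\zeta)|^2d\zeta\lesssim e^{-c\sqrt H}. \tag{7}$$

Note that $e^{-c\sqrt H}$ is smaller than every power of $1/n$.

For a small constant $c_*$ let $a=c_*(Ht)^{-\alpha}$ and $b=c_*(Ht)^{-\beta}$. Divide $[0,1]$ into $t$ equal cells with midpoints $x_j$. In cases I and II put $\delta_0=0$. In case III put
$$\delta_0(x)=\frac{c_*}t\sum_{k=0}^m\xi_k\,\phi(mx-k),\qquad m=\lfloor t^{1/\beta}/H\rfloor.$$
Here the $\xi_k$ are independent with density $\pi_0$. The function $\phi$ is smooth, takes values in $[0,1]$, equals 1 on $[-1/2,1/2]$ and is supported in $(-1,1)$.

Let $\tau_1,\dots,\tau_t$ be independent uniform signs, independent of the $\xi_k$. Under the first prior $\sigma_j=\tau_j$ for all $j$, and under the second $\sigma_j=-\tau_j$. Define
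$$\delta_1(x)=b\sum_j\tau_j\chi\big(t(x-x_j)\big),\qquad\varphi(z)=a\sum_j\sigma_j\psi\big(t(z-x_j-\delta_0(x_j))\big),$$
$$\delta=\delta_0+\delta_1,\qquad g(x)=y+x+\delta(x),\qquad f_e(z)=f_0(z)+\varphi(-z).$$
We have $\|\delta\|_\infty\lesssim c_*/t$, $\|\delta_0'\|_\infty\lesssim c_*/H$ and $\|\delta\|_{C^\beta}\lesssim c_*$. The $\alpha$-Hölder norm of $\varphi$ is $O(c_*)$, and $\varphi$ is supported in $[0,1]$. So A1–A3 hold for small $c_*$ and large $M$.

*Separation.* By (2), $f_Y(y)=\int_0^1(f_0+\varphi)(x+\delta(x))\,dx$. The contribution of $\varphi$ is
$$\frac at\sum_j\sigma_j\int_{-1/2}^{1/2}\psi\big(u+d_j(u)+\tau_jtb\chi(u)\big)\,du,\qquad d_j(u)=t\{\delta_0(x_j+u/t)-\delta_0(x_j)\}.$$
Both $d_j$ and $tb$ are $O(c_*/H)$. By the mean value theorem, the part of the $j$th integral that is odd in $\tau_j$ equals $\tau_jHtb\{\int\chi^2+O(c_*)\}$. The even part is bounded and depends only on the $\xi_k$, so its total contribution is $O_P(at^{-1/2})$.

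By Taylor's formula, the contribution of $f_0$ is $\int_0^1f_0+O_P(bt^{-1/2})+O(t^{-2})$. In case III there is a further term $O_P(t^{-1}m^{-1/2})=O_P(H^{1/2}t^{-D_2/2})$, and there $D_2\ge D>2s$.

All these remainders are of smaller order than $aHtb=c_*^2(Ht)^{-s}$. Hence, with probability tending to one under the respective priors,

$$\pm\Big(f_Y(y)-\int_0^1f_0\Big)\ge c(Ht)^{-s}. \tag{8}$$

It remains to show that the two mixture distributions of the data are at total variation distance $o(1)$.

*A more informative experiment.* We may give the statistician a Poisson number of observations with mean $2n$, since this number exceeds $n$ with probability tending to one. The points $(X,y+X-Y)$ then form a Poisson process with intensity $2n(f_0+\varphi)(z+\delta(x))$. Replacing $f_0(z+\delta(x))$ by $f_0(z)+f_0'(z)\delta(x)$ changes its law by a squared Hellinger distance $O(nt^{-4})=o(1)$, uniformly in the parameters.

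Write $\varphi(z+\delta(x))=U_++U_-$, where
$$U_\pm(x,z)=\tfrac12\big\{\varphi(z+\delta_0(x)+\delta_1(x))\pm\varphi(z+\delta_0(x)-\delta_1(x))\big\}.$$
The function $U_+$ depends on $\sigma$ and $\xi$ only. For every $x$, the $j$th bump of $U_\pm$ is supported, as a function of $z$, in the $j$th cell.

Put $w(z)=\frac14f_0(1)1_{[0,1]}(z)$ and $w_0=(f_0-2w)/3\ge f_0/6$. Split $\delta_0$ according to the parity of $k$. The process is the superposition of independent Poisson processes $\Pi_1,\dots,\Pi_5$, whose intensities are $2n$ times the nonnegative functions
$$w_0+f_0'\delta_0^{\rm even},\quad w_0+f_0'\delta_0^{\rm odd},\quad w_0+f_0'\delta_1,\quad w+U_+,\quad w+U_-.$$
We reveal all five processes.

Let $\mathcal S=(\Pi_1,\Pi_2,\Pi_4)$ in case I, and $\mathcal S=(\Pi_1,\Pi_2,\Pi_3)$ otherwise. The law of $\mathcal S$ is the same under both priors. Let $Q$ be the distribution under which $\mathcal S$ has this law and the other two processes are independent of it and of each other, with the unperturbed intensities $2nw_0$ or $2nw$.

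For Poisson processes with intensities $\lambda_0+\lambda_1$ and $\lambda_0+\lambda_2$, the product of the likelihood ratios with respect to $\lambda_0$ has mean $\exp\int\lambda_1\lambda_2/\lambda_0$. So each of the two mixtures $P$ satisfies

$$\mathrm E_Q(dP/dQ)^2=\mathrm E\,e^{\Gamma}. \tag{9}$$

The right side is an expectation over $\mathcal S$ and two conditionally independent draws from the posterior given $\mathcal S$. We mark the second draw with a tilde. In case I $\Gamma=\Gamma_3+\Gamma_5$, and otherwise $\Gamma=\Gamma_4+\Gamma_5$, where up to constant factors
$$\Gamma_3=n\int\delta_1\tilde\delta_1,\qquad\Gamma_4=n\iint U_+\tilde U_+,\qquad\Gamma_5=n\iint U_-\tilde U_-.$$

*The posterior draws.* Each sign and each $\xi_k$ affects its own independent part of $\mathcal S$. Hence the products $\varsigma_j=\tau_j\tilde\tau_j=\sigma_j\tilde\sigma_j$ and the differences $\xi_k-\tilde\xi_k$ are all independent.

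If $p_\pm$ are the densities of the part of $\mathcal S$ affected by the $j$th sign, then
$$0\le\mathrm E\varsigma_j=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\varrho,$$
where $\varrho=Cna^2/t$ in case I and $\varrho=Cnb^2/t$ otherwise.

In case III let $\ell_v$ be the likelihood ratio of $\xi_k=v$ against $\xi_k=0$ in its part of $\mathcal S$. Then $\mathrm E_0\ell_v\ell_{\tilde v}=e^{Jv\tilde v}$ with $J\lesssim n/(t^2m)\lesssim Hnt^{-D_2}$. Thus $J\le1$ for large $k_0$. The Cauchy–Schwarz inequality and (6) give
$$\begin{aligned}0\le\mathrm Ee^{iu(\xi_k-\tilde\xi_k)}&=\mathrm E\big|\mathrm E(e^{iu\xi_k}\mid\mathcal S)\big|^2\le\mathrm E_0\Big|\int e^{iuv}\ell_v\pi_0(v)\,dv\Big|\\&\le\Big|\iint e^{iu(v-\tilde v)+Jv\tilde v}\pi_0(v)\pi_0(\tilde v)\,dv\,d\tilde v\Big|^{1/2}\lesssim e^{-c\sqrt{|u|}}.\end{aligned}$$

Put $\Omega=t(\delta_0-\tilde\delta_0)$. Let $q=m^{-1/2}$ in case III and $q=1$ otherwise. Write $\|\cdot\|_{\rm sg}$ and $\|\cdot\|_{\rm se}$ for the sub-Gaussian and subexponential norms. Let $\nu$ be a nonrandom measure on $[0,1]$ of mass $O(1)$. In case III suppose also that it gives mass $O(1/m)$ to each block $\{-1/2\le mx-k<1/2\}$. We claim that

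$$\Big\|\int e^{i\zeta\Omega}d\nu\Big\|_{\rm sg}\lesssim q,\qquad|\zeta|\ge H/2. \tag{10}$$

Only case III needs proof. On block $k$, $\Omega$ is $c_*(\xi_k-\tilde\xi_k)$ plus terms involving the indices $k\pm1$. Given the odd differences, the even blocks therefore make independent contributions of size $O(1/m)$, with means $O(e^{-c\sqrt H}/m)$. Hoeffding's inequality bounds their sum. The odd blocks are treated in the same way, and (10) follows.

*The second moment.* By Plancherel's identity in each cell,
$$\iint U_\pm\tilde U_\pm=\frac{a^2}{2\pi}\int|\mathcal F\psi(\zeta)|^2A_\pm(\zeta)B(\zeta)\,d\zeta,\qquad B(\zeta)=\frac1t\sum_j\varsigma_je^{-i\zeta\Omega(x_j)},$$
where
$$A_+(\zeta)=\int_0^1\cos^2(\zeta t\delta_1)e^{i\zeta\Omega}dx,\qquad A_-(\zeta)=\sum_j\varsigma_j\int_{\text{cell }j}\sin^2(\zeta t\delta_1)e^{i\zeta\Omega}dx.$$
The squared sine and cosine do not depend on the signs. Split each $\varsigma_j$ into its mean and a centred part. Apply (10) to the means, and Hoeffding's inequality, given $\Omega$, to the centred parts. With $v=t^{-1/2}+\varrho q$ we obtain, for $|\zeta|\ge H/2$,
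$$\|A_+\|_{\rm sg}\lesssim q,\qquad\|A_-\|_{\rm sg}\lesssim(\zeta tb)^2v,\qquad\|B\|_{\rm sg}\lesssim v.$$
The inequality $\|AB\|_{\rm se}\le\|A\|_{\rm sg}\|B\|_{\rm sg}$ requires no independence. Together with (7) it gives
$$\|\Gamma_4\|_{\rm se}\lesssim na^2qv+o(1),\qquad\|\Gamma_5\|_{\rm se}\lesssim n(aHtb)^2v^2+o(1).$$
In case I, $\Gamma_3$ is a bounded multiple of $nb^2t^{-1}\sum_j\varsigma_j$, so $\|\Gamma_3\|_{\rm se}\lesssim nb^2v$. In case III, $n\le t^{D_2}$ and $\beta\ge1$ give $\varrho q\lesssim H^{1/2}t^{-1/2}$.

Up to $o(1)$ and a power of $L$ that does not depend on $k_0$, $\|\Gamma\|_{\rm se}$ is therefore at most
$$\begin{aligned}\text{I:}&\quad nt^{-2\beta-1/2}+n^2t^{-2D_1}+nt^{-2s-1}+n^3t^{-3D_3},\\ \text{II:}&\quad nt^{-2\alpha-1/2}+n^2t^{-2D_1}+nt^{-2s-1}+n^3t^{-2\alpha-6\beta},\\ \text{III:}&\quad nt^{-D_4}+nt^{-2s-1}.\end{aligned}$$
We have $2(\alpha\vee\beta)+1/2\ge D_1$ and $2s+1\ge D_3\vee D_4\ge D$. Also $2\alpha+6\beta\ge3D_1$, because $\alpha<3/2$. So every term is at most $nt^{-D}\le L^{-k_0D}$.

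For large $k_0$ it follows that $\|\Gamma\|_{\rm se}\to0$, and (9) tends to one. Both mixtures are then within $o(1)$ of $Q$ in total variation. By (8), every estimator errs by at least $c(Ht)^{-s}$ with probability at least $1/2-o(1)$ under one of the priors. Since $(Ht)^{-s}\ge n^{-s/D}L^{-C}$, the theorem follows. ∎

The proof of theorem 2 needs three lemmas. We split the data into nine independent subsamples. At the cost of constants, each is taken to have size $n$. Fix a level $t\ge2$ and put
$$m=t^{1/\beta},\qquad\|v\|_*=\sup_z\Big(\int_z^{z+1}v^2\Big)^{1/2},\qquad N(R)=\|R\|_\infty+t^{-1}\|R\|_{C^\beta}.$$
Let $F_t=\kappa_t*f_e$ and $\varepsilon_t=\|F_t\|_*$. All moments of $\kappa_t$ vanish, so A3 gives $\varepsilon_t\lesssim t^{-\alpha}$.

Call $v\in L^2$ *band-pass* if $\mathcal Fv$ is supported in $\{t/2\le|\xi|\le2t\}$. On such functions differentiation is convolution with a kernel of $L^1$ norm $O(t)$. Hence $\|v^{(k)}\|\le(Ct)^k\|v\|$ for each of the norms $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

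Let $C_0$ be a sufficiently large fixed constant. Let $\mathcal G$ consist of the functions satisfying A2 and their shifts by constants of size at most $C_0$.

**Lemma 1.** *(a) If $v$ is band-pass and $\gamma\in\mathcal G$, then uniformly in $z$,*
$$\Big|\int_0^1v(z-\gamma(x))R(x)f_X(x)\,dx\Big|\lesssim t^{1-\beta}\|v\|_*N(R).$$
*(b) Suppose that $\|\omega\|_\infty\lesssim\eta$ and $\|\omega\|_{C^\beta}\lesssim t$. If $|\rho|$, $|\rho'|$ and $\eta|\rho''|$ are at most $\Delta$ on the range of $\omega$, then $N(\rho\circ\omega)\lesssim\Delta$.*

*Proof.* (a) Since $N(Rf_X)\lesssim N(R)$, we absorb $f_X$ into $R$. The integral is $\int v(z-w)G(w)\,dw$, where $G=(R\circ\gamma^{-1})(\gamma^{-1})'$ on $\gamma([0,1])$ and $G=0$ elsewhere.

Let $\nabla^2$ be the symmetric second difference with step $1/t$. Its multiplier $2\cos(\xi/t)-2$ does not vanish on the band. Hence $v=\nabla^2\bar v$, where $\bar v$ is the convolution of $v$ with a kernel of bounded $L^1$ norm. Moving $\nabla^2$ onto $G$ bounds the integral by $C\|v\|_*\|\nabla^2G\|_2$.

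At distance more than $1/t$ from $\gamma(0)$ and $\gamma(1)$,
$$|\nabla^2G|\lesssim t^{1-\beta}\|R\|_\infty+t^{-\beta}\|R\|_{C^\beta}.$$
The remaining points contribute $O(t^{-1/2}\|R\|_\infty)$ to the $L^2$ norm, and $t^{-1/2}\le t^{1-\beta}$.

(b) The interpolation inequalities $\|\omega'\|_\infty^\beta\lesssim\|\omega\|_\infty^{\beta-1}\|\omega\|_{C^\beta}$ and $[\omega]_{\beta-1}\lesssim\|\omega\|_\infty^{2-\beta}\|\omega'\|_\infty^{\beta-1}$ give $[\omega]_{\beta-1}\|\omega'\|_\infty\lesssim\eta t$. Therefore
$$[\rho'(\omega)\omega']_{\beta-1}\le\Delta[\omega']_{\beta-1}+(\Delta/\eta)[\omega]_{\beta-1}\|\omega'\|_\infty\lesssim\Delta t.$$
The other terms of $N(\rho\circ\omega)$ are immediate. ∎

Part (a) with $R=1$, applied to $F_t$ and $F_t''$, gives

$$\|\theta_t\|_\infty+t^{-2}\|\theta_t''\|_\infty\lesssim t^{1-\beta}\varepsilon_t\lesssim t^{-s}. \tag{11}$$

For a smooth function $S$ put $S_k=t^{-k}S^{(k)}$ and $\Lambda(w)=\mathrm ES(e+w/t)$. We call $S$ a *score with noise* $\lambda\ge1$ if the following two conditions hold.

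1. For $k=0,1,2$, $\ \sup_d\mathrm ES_k(e+d)^2\le\lambda^2$ and $\|S_k\|_\infty\le\lambda^2$.
2. For $1\le k\le4$, $\ \|\Lambda^{(k)}\|_\infty\le C_0$. Moreover, $\Lambda'(w_0)\ge1$ for some $|w_0|\le C_0t$.

**Lemma 2.** *Let $S$ be a given score with noise $\lambda$. Suppose that $\eta=(\lambda^2mL^2/n)^{1/3}$ is below a sufficiently small constant. Then steps 2–4 can be carried out on seven subsamples so that, with probability $1-O(L^{-2})$,*

$$|\hat\theta_t-\theta_t(y)|\lesssim\frac L{\sqrt n}\Big\{1+\lambda\big(\varepsilon_t+\sqrt{t/n}\big)\Big\}+t^{1-\beta}\varepsilon_t\eta^2. \tag{12}$$

*Proof.* The assumptions imply $\eta\ge n^{-1/3}$ and $t\le n^{3/2}$.

*The pilot.* Divide $[0,1]$ into equal windows $I$ of length $\ell\asymp\eta/m$. Then $t\ell^\beta\lesssim\eta$ and $n\ell\asymp\lambda^2L^2/\eta^2$. For each $\gamma\in\mathcal G$ and each $I$, fix an affine function $\gamma_I$ with bounded coefficients in $n^{-3}\mathbb Z$ and $|\gamma-\gamma_I|\lesssim\eta/t$ on $I$. Let $\hat S_k(I,\gamma)$ be the mean of $S_k(Y_i-\gamma_I(X_i))$ over the observations with $X_i\in I$.

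There are only polynomially many pairs $(I,\gamma_I)$. By Bernstein's inequality, with probability $1-O(1/n)$ every window contains at least $cn\ell$ points, and all these means with $k=0,1$ are within
$$C\lambda\sqrt{L/(n\ell)}+C\lambda^2L/(n\ell)\le\eta$$
of their expectations. Writing $\omega=t(g-\gamma)$, we then have

$$\big|\hat S_k(I,\gamma)-\mathrm E\{\Lambda^{(k)}(\omega(X))\mid X\in I\}\big|\le C_1\eta,\qquad k=0,1. \tag{13}$$

Choose $\gamma$ so that the numbers $\hat S_0(I,\gamma)$ differ by at most $2C_1\eta$ between windows, and $\hat S_1(I,\gamma)\ge1-C_1\eta$ for all $I$. This is possible, because $g-w_0/t$ qualifies. The criteria depend only on the array $(\gamma_I)$, so the choice can be made from a fixed finite set.

By (13) there is a number $\Lambda_0$ such that every window contains a point at which $\Lambda(\omega)=\Lambda_0+O(\eta)$. The conditional density of $X$ in a window is $\ell^{-1}(1+O(\ell))$, so also $\int_I\Lambda'(\omega)\ge3\ell/4$.

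Take a run of $k_1$ consecutive windows, where $k_1$ is a constant with $\frac34(k_1-2)-2C_0\ge1$. Let $x_-$ and $x_+$ be points as above in its first and last window. Then $\int_{x_-}^{x_+}\Lambda'(\omega)\ge\ell$. For every $x$ in the run,
$$O(\eta)=\int_{x_-}^{x_+}\Lambda'(\omega)\omega'=\omega'(x)\int_{x_-}^{x_+}\Lambda'(\omega)+O(t\ell^\beta).$$
Thus $\|\omega'\|_\infty\lesssim\eta/\ell\asymp m$, and $\omega$ varies by $O(\eta)$ in each window. It follows that $\Lambda'(\omega)\ge1/2$ and $\Lambda(\omega)=\Lambda_0+O(\eta)$ on all of $[0,1]$. The range of $\omega$ is an interval, so its length is $O(\eta)$.

Moving a constant from $g$ to $e$ changes neither the data nor $\theta_t$ nor $\varepsilon_t$, and we do not use $\mathrm Ee=0$. Conditionally on $\gamma$ we may therefore assume

$$\mathrm E\omega(X)=0,\quad\|\omega\|_\infty\lesssim\eta,\quad\|\omega'\|_\infty\lesssim m,\quad\|\omega\|_{C^\beta}\lesssim t,\quad\Lambda'(0)\ge\tfrac12. \tag{14}$$

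*Calibration.* We have $Z=e+\omega(X)/t$. Put $\Delta=\eta^2+\lambda L/\sqrt n$, so that $\Delta\lesssim\eta$. By (14) and Chebyshev's inequality, with probability $1-O(L^{-2})$,
$$c_k=\Lambda^{(k)}(0)+O(\Delta),\qquad k=0,1,2.$$
Condition on such values. Put $G(w)=(\Lambda(w)-c_0)/c_1$ and $\bar c=c_2/(2c_1)$. Then $h(x)=\mathrm E(V\mid X=x)=G(\omega(x))$ satisfies the three norm bounds in (14), and $\mathrm E(V^2\mid X)\lesssim\lambda^2$.

The functions
$$\rho_1(w)=G(w)-\bar cG(w)^2-w,\qquad\rho_2(w)=G(w)^2-w^2$$
and their first two derivatives are $O(\Delta)$ at zero. Their third derivatives are bounded on the range of $\omega$. Lemma 1(b) gives

$$N(\rho_1\circ\omega)+N(\rho_2\circ\omega)\lesssim\Delta. \tag{15}$$

*The smoothers.* From one subsample obtain a density $\hat p$ that satisfies A1 and, with probability $1-O(1/n)$, $\|\hat p-f_X\|_\infty\le n^{-1/3}$. A boundary corrected kernel estimator, replaced by a nearly closest member of the class A1, has this property. Condition on $\hat p$.

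With $\ell_1=\eta^2/m$, compute on each of two further subsamples
$$\hat h_j(x)=\frac1{n\ell_1}\sum_i\frac{V_i}{\hat p(X_i)}1\{0\le X_i-(1-\ell_1)x\le\ell_1\}.$$
Its mean is $\int_0^1(hf_X/\hat p)((1-\ell_1)x+\ell_1v)\,dv$. So its bias $B$ satisfies $\|B\|_\infty\lesssim m\ell_1+\eta n^{-1/3}\lesssim\eta^2$ and $\|B\|_{C^\beta}\lesssim t$. Lemma 1(b), with $\eta^2$ in place of $\eta$, gives

$$N(B^2)\lesssim\eta^2. \tag{16}$$

The smoothing kernel has bounded integrals in each of its arguments, so it defines a bounded operator on $L^2[0,1]$. Hence, for any fixed $F$,

$$\operatorname{var}\hat h_j(x)\lesssim\frac{\lambda^2}{n\ell_1}\lesssim1,\qquad\operatorname{var}\int F\hat h_j\lesssim\frac{\lambda^2}n\int F^2. \tag{17}$$

*Bias.* Let $u(z)=\mathrm E\hat u_0(z)=\mathrm EF_t(z-\omega(X)/t)$ and $u_k=t^{-k}u^{(k)}$. These functions are band-pass, with $\|u_k\|_*\le C^k\varepsilon_t$. By (11) and $\mathrm E\omega(X)=0$,
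$$\int u(y-g)f_X=\mathrm E\,\theta_t\big(y-\omega(X)/t\big)=\theta_t(y)+O(t^{1-\beta}\varepsilon_t\eta^2).$$
We have $\mathrm E(W\mid X,\hat h_1,\hat h_2)=h^2-(\hat h_1-h)(\hat h_2-h)$, evaluated at $X$. Averaging over the smoothers gives $h^2-B^2$. Expanding $u(y-g)=u(y-\gamma-\omega/t)$ in its Taylor series, we find that $\mathrm E\hat\theta_t-\int u(y-g)f_X$ equals
$$\int\Big[-u_1(y-\gamma)\{\rho_1(\omega)+\bar cB^2\}+\tfrac12u_2(y-\gamma)\{\rho_2(\omega)-B^2\}-\sum_{k\ge3}u_k(y-\gamma)\frac{(-\omega)^k}{k!}\Big]f_X.$$
Lemma 1(b) gives $N(\omega^k)\lesssim k^2(C\eta)^{k-1}$. By lemma 1(a), (15) and (16), the total bias is $O(t^{1-\beta}\varepsilon_t\Delta)$. This is within the bound (12).

*Variance.* Since $\|t^{-k}\kappa_t^{(k)}\|_2^2\lesssim t$,
$$\mathrm E\int_0^1\hat u_k(y-\gamma(x))^2dx\lesssim\varepsilon_t^2+t/n,\qquad k=0,1,2.$$
By (17), the final averaging in step 4 contributes $O(\lambda^2(\varepsilon_t^2+t/n)/n)$ to the variance.

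After that averaging, the smoothers enter only through $\int F(\hat h_1-h)(\hat h_2-h)$, where $F$ is $f_X$ times a bounded linear combination of $\hat u_1(y-\gamma)$ and $\hat u_2(y-\gamma)$. Write $\hat h_j-h=B+\zeta_j$ with $\zeta_j$ centred. The second bound in (17) applies to $\int FB\zeta_j$. It also applies to $\int F\zeta_1\zeta_2$ given $\zeta_2$, after which we use the first bound. These contributions are of the same order as before.

What remains is a sample mean of a function of $Z_i$. This function is bounded, because $\int_0^1|t^{-k}\kappa_t^{(k)}(y-\gamma(x)-z)|\,dx\lesssim1$ uniformly in $z$. It contributes $O(1/n)$. Chebyshev's inequality now gives (12). ∎

The last lemma finds a score in the data. Put
$$\mathcal E_t=\frac1{2\pi}\int\mathcal F\kappa_t\,|\mathcal Ff_e|^2.$$
Since $0\le\mathcal F\kappa_t\le1$, we have $\varepsilon_t^2\le\|F_t\|_2^2\le\mathcal E_t\le M$.

**Lemma 3.** *Let $mt\le n^2$ and $\mu\ge L^6\sqrt{mt}/n$. There is a procedure using two subsamples for which, with probability $1-O(L^{-2})$, one of the following holds.*

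*(a) It stops, and $\mathcal E_t<8\mu$.*

*(b) It returns a number $T\ge\mu$ with $T\asymp\mathcal E_t$, and a score with noise $\lambda$, where $\lambda^2=CL^3(T+t/n)/T^2$.*

*Proof.* A ball in $C^\beta[0,1]$ has sup-norm entropy $O(\epsilon^{-1/\beta})$ at radius $\epsilon$; see van der Vaart & Wellner (1996), theorem 2.7.1. So the class A2 has a $1/(2t)$-net with at most $e^{Cm}$ elements.

For $\gamma$ in this net, let $\hat u_\gamma(z)$ be the mean of $\kappa_t(z-Y_i+\gamma(X_i))$ over the first subsample. Let $T_\gamma$ be the mean of $\hat u_\gamma(Y_i-\gamma(X_i))$ over the second. Call $\gamma$ admissible if
$$T_\gamma\ge\mu,\qquad\|\hat u_\gamma\|_2^2\le L^3(T_\gamma+t/n),\qquad\|\hat u_\gamma\|_\infty\le L^3(1+t/n).$$
Stop if no $\gamma$ is admissible. Otherwise select an admissible $\gamma$ with the largest $T_\gamma$, and call this value $T$.

*A good candidate.* Suppose $\mathcal E_t\ge8\mu$, and take $\gamma$ in the net with $\|g-\gamma\|_\infty\le1/(2t)$. On the band, $|\mathrm Ee^{i\xi(g-\gamma)(X)}|\ge\cos1>1/2$. Hence $\mathrm ET_\gamma\ge\mathcal E_t/4$. As a two-sample U-statistic, $T_\gamma$ has variance $O(\mathcal E_t/n+t/n^2)=O(L^{-6}\mathcal E_t^2)$. Also $\mathrm E\|\hat u_\gamma\|_2^2\lesssim\mathcal E_t+t/n$.

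Finally, $\|\hat u_\gamma\|_\infty$ is at most $Ct/n$ times the largest number of residuals in an interval $[j/t,(j+1)/t)$. This number reaches $k$ with probability at most $n(nM/t)^{k-1}/k!$, which is $O(1/n)$ for $k=\lceil C(n/t+L)\rceil$. So with probability $1-O(L^{-2})$ this $\gamma$ is admissible and $T_\gamma\ge\mathcal E_t/8$.

This proves (a) when the procedure stops. When it does not stop, it shows that $T\ge\mathcal E_t/8$, an inequality that is trivial if $\mathcal E_t<8\mu$.

*All candidates.* Let $\Lambda_\gamma(d)=\int\hat u_\gamma(z+d)f_e(z)\,dz$. Given the first subsample, $T_\gamma$ has mean $\int\Lambda_\gamma(g-\gamma)f_X$. By Bernstein's inequality, with probability $1-O(1/n)$, every $T_\gamma$ is within
$$C\|\hat u_\gamma\|_2\sqrt{mL/n}+C\|\hat u_\gamma\|_\infty mL/n$$
of this mean. Both $m/n$ and $mt/n^2$ are at most $\sqrt{mt}/n\le\mu L^{-6}$. So the deviation is $o(T_\gamma)$ for admissible $\gamma$. For the selected $\gamma$ we conclude that $\Lambda_\gamma(d_1)\ge T/2$ at some $|d_1|\le2M$.

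On the other hand, $\Lambda_\gamma(d)$ is the mean of $F_t(Y_i-\gamma(X_i)-d)$ over the first subsample. These summands are bounded, their variance is at most $M\mathcal E_t$, and their expectation is at most $\mathcal E_t$ in absolute value. Bernstein's inequality gives, with probability $1-O(1/n)$,

$$\max_\gamma\|\Lambda_\gamma\|_\infty\lesssim\mathcal E_t+mL/n. \tag{18}$$

A polynomial grid in $d$ suffices here. Indeed, $\|F_t'\|_\infty\lesssim t\le n^2$, and the moment condition gives $|F_t(z)|\lesssim t/|z|$ and $\max_i|Y_i|\le n^2$ with probability $1-O(1/n)$.

Since $mL/n=o(T)$, (18) implies $T\asymp\mathcal E_t$ and $\|\Lambda_\gamma\|_\infty\lesssim T$.

*The score.* The function $\Lambda_\gamma$ is band-pass. It therefore integrates to zero against every translate of the Fejér density with spectrum $[-t/2,t/2]$. For large $C$, one such translate has all but a small fixed fraction of its mass in $[d_1-C/t,d_1]$. Hence $\Lambda_\gamma\le T/4$ somewhere in this interval, and $\Lambda_\gamma'\gtrsim tT$ at some point of it.

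Thus $S=C\hat u_\gamma/T$, with a suitable constant $C$, satisfies the second condition for a score. The first condition follows from admissibility, the derivative bounds for band-pass functions, and $T\lesssim1$. ∎

**Proof of theorem 2.** It suffices to construct an estimator whose error is at most $n^{-r}L^C$ with probability at least $3/4$. The median of such estimators over $\lceil CL\rceil$ disjoint groups, truncated to $[0,M]$, then has the stated risk.

We use (3) and keep the levels $t\le(n/L^3)^{1/D}$. By (11), the omitted levels contribute $O(n^{-s/D}L^C)$. Only $O(L)$ levels are kept, so the conclusions of lemmas 2 and 3 hold for all of them with probability tending to one. It remains to bound the error at each level.

*Suppose that $D=D_1\vee D_2$.* We first check that $D\ge2\beta$. If $D_1\le D_3$, then $\alpha\ge\frac12+\frac\beta3\ge\beta-\frac12$, so $D_1\ge2\beta$. Otherwise $D_3<D_1\le D_4$, so $\beta<\beta_0<4/3$ and $D_2>2\beta$.

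Since $\mathrm P(|e|\le2M)\ge1/2$, the function $S(z)=Ct\arctan z$ is a score with noise $\lambda\asymp t$. Here $\eta^3\asymp t^{D_2}L^2/n\le1/L$, so lemma 2 applies. Up to powers of $L$, the bound (12) is
$$n^{-1/2}+t^{1-\alpha}n^{-1/2}+t^{3/2}n^{-1}+t^{-s}(t^{D_2}/n)^{2/3}.$$
Each term is monotone in $t$. At $t=1$ all are at most $n^{-1/2}$. At $t=n^{1/D}$ the last three are at most $t^{-s}=n^{-s/D}$, because $D\ge2\beta$, $D\ge D_1$ and $D\ge D_2$, respectively.

*Suppose that $D=D_3\vee D_4$.* Write $D=2\alpha+2\nu$, where
$$\nu=\frac\beta3\vee\frac{1+1/\beta}4\le\frac12.$$
Since $\sqrt{mt}\le t^{2\nu}\le n$, lemma 3 applies with $\mu=L^6t^{2\nu}/n$.

If the procedure stops, then $\hat\theta_t=0$, and by (11) the error is $O(t^{1-\beta}\sqrt\mu)$. Otherwise we use its score in lemma 2. This is allowed, because
$$\eta^3\lesssim L^5\Big(\frac m{nT}+\frac{mt}{n^2T^2}\Big)\lesssim\frac\mu{LT}\le\frac1L.$$
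The last term of (12) is then $O(t^{1-\beta}T^{1/2}(\mu/T)^{2/3})=O(t^{1-\beta}\sqrt\mu)$. Up to powers of $L$, the first term is at most
$$n^{-1/2}\Big(1+\frac t{nT}\Big)\lesssim n^{-1/2}t^{1-2\nu}\le n^{-1/2}t^{1-\beta+\nu},$$
where we used $3\nu\ge\beta$.

In either event the error is at most $L^Cn^{-1/2}t^{1-\beta+\nu}$. The exponent $1-\beta+\nu$ is nonnegative, and at $t=n^{1/D}$ this bound equals $L^Cn^{-s/D}$. Summing over the levels completes the proof. ∎
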